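# Quadratically adjustable robust linear optimization with inexact data: Non-existence of exact semidefinite program reformulations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adjustable robust optimization; Inexact data; Quadratic decision rules; S-lemma; Semidefinite representability; Lot-sizing problems

**Abstract.** Jeyakumar, Li and Woolnough gave an exact second-order cone reformulation of two-stage robust linear programs with separable quadratic decision rules, when an estimate of the data and its error lie in Euclidean balls. Their model omits a condition of the earlier model of de Ruiter et al., namely that the true data lie in the same ball as the estimate. We show that this omission is essential. Suppose that the condition is restored, the data have dimension at least five, and the error radius is positive and smaller than the radius of the data ball. Then there is a constraint system for which no semidefinite program, of any size and with constraints independent of the cost vector, gives the correct optimal value for all cost vectors. The range of radii is sharp, since second-order cone reformulations exist outside it. The proof shows that the separable quadratic rules satisfying one explicit robust constraint do not form a projected spectrahedron. We also give an application to lot-sizing.

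## 1. Introduction

In adjustable robust optimization (ARO), some decisions are postponed until information on the uncertain data becomes available (Ben-Tal et al., 2004, 2009). Often this information is only an estimate. De Ruiter et al. (2017) modelled this situation by placing the true data and the estimate in a common convex set, and their difference in a second convex set. With affine decision rules and Euclidean balls, their model reduces to a second-order cone program (SOCP).

In this paper we study the problem

$$
(IP)\qquad \inf_{x,\,y(\cdot)}\ c^Tx\quad\text{subject to}\quad A(z)x+By(\hat z)\le d(z)\ \text{ for all }(z,\hat z)\in\mathcal Z,
$$

where $A(\cdot)$ and $d(\cdot)$ are affine, $z\in\mathbb R^q$ is the true data, $\hat z\in\mathbb R^q$ is its estimate, and

$$
\mathcal Z=\{(z,\hat z):\ \|z-u\|\le\gamma_1,\ \|\hat z-u\|\le\gamma_1,\ \|z-\hat z\|\le\gamma_2\},\qquad \gamma_1>0,\ \gamma_2\ge0. \tag{1}
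$$

Each adjustable variable follows a separable quadratic decision rule (QDR)

$$
y_j(\hat z)=\theta\,(y_{0j}+P_j^T\hat z)+(1-\theta)\,\hat z^TQ_j\hat z,\qquad Q_j\text{ diagonal}, \tag{2}
$$

with a fixed $\theta\in(0,1)$. Thus $y_j$ ranges over the space $\mathcal Q$ of all separable quadratic functions.

Separable QDRs go back to Ben-Tal et al. (2009). Woolnough et al. (2021) obtained an exact SOCP reformulation for exact data, that is, for $\gamma_2=0$. Jeyakumar et al. (2021) extended it to $\gamma_2>0$ through a generalized S-lemma, after dropping the first inequality in (1). Their SOCP is therefore a safe approximation of $(IP)$. It is natural to ask whether a larger SOCP, or a semidefinite program (SDP), can make exact use of the dropped inequality.

Known results give some reason to expect this. Quadratic optimization has exact SDP reformulations over a ball cut by a half-space (Sturm and Zhang, 2003) and over an intersection of two balls (Kelly et al., 2023). Counterexamples to the S-lemma, such as Example 2.1 of Jeyakumar et al. (2021), exclude only one relaxation, which can often be strengthened (see Burer and Anstreicher, 2026). We make the following contributions.

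(i) For $q\ge5$, $0<\gamma_2<2\gamma_1$ and $\gamma_2\ne\gamma_1$, we prove that the rules $y\in\mathcal Q$ satisfying the single constraint $y(\hat z)\ge z_1+z_2+z_3$ on $\mathcal Z$ have no semidefinite representation (Theorem 2.1).

We start from the sum-of-squares obstruction of Scheiderer (2018), in the form used by Fawzi (2021). The closest earlier work is that of Bodirsky et al. (2022), who used squares with fractional exponents to show that the cone of $5\times5$ copositive matrices has no semidefinite representation. Their criterion concerns spaces of polynomials that are invariant under scaling each variable. Our constraint has only $2q+1$ coefficients on a set of dimension $2q$, and the quartics arising from it lack this invariance. We instead show that one family of quartics imposes incompatible conditions at two different scales.

(ii) For $q\ge5$, we show that every instance of $(IP)$ has an exact SDP reformulation if and only if $\gamma_2=0$ or $\gamma_2\ge\gamma_1$. For SOCP reformulations the same holds for $q\ge3$ (Theorem 3.1). A reformulation is required only to reproduce the optimal values, using constraints that do not depend on $c$.

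(iii) We show that the obstruction occurs in lot-sizing with at least five markets and $0<\gamma_2<\gamma_1$. This holds for separable rules when a store serves exactly three markets, and for general quadratic rules when each store serves one (Corollary 4.1).

Section 2 treats the single constraint. Section 3 deals with $(IP)$, and Section 4 with lot-sizing. Section 5 lists the cases that remain open.

## 2. Limits of the generalized S-lemma

A set is *semidefinite representable* (SDR) if it is an affine image of the solution set of a linear matrix inequality. It is *second-order cone representable* (SOCR) if finitely many second-order cone constraints suffice. A *Puiseux series* has the form $\sum_{j\ge j_0}c_js^{j/d}$ with $j_0\in\mathbb Z$ and $d\in\mathbb N$. We use the following facts.

- **(F1)** Both the SDR sets and the SOCR sets are closed under affine images and preimages, finite intersections, conic hulls and closures (Scheiderer, 2021, Section 1).
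- **(F2)** A semialgebraic family of nonempty sets has a semialgebraic selection. Outside the zero set of some nonzero polynomial, a semialgebraic function on an open set is continuous and satisfies a square-free polynomial equation. A semialgebraic function of one variable $\delta$ is a convergent Puiseux series for small $\delta>0$ (see Bochnak et al., 1998).
- **(F3)** (Abhyankar–Jung theorem.) Suppose that a monic polynomial has convergent power series in $(t,X)$ as coefficients, and that its discriminant is a monomial in $X$ times a unit. Then its roots are convergent power series in $t$ and the $X_i^{1/d}$, for some $d\in\mathbb N$ (see Parusiński and Rond, 2012).

For $r_0>0$, let $\Omega=\mathbb R\times(0,r_0)\times(0,\infty)$, with points $\omega=(\varphi,s_1,s_2)$. Let $\mathcal R(r_0)$ be the ring of finite sums of functions

$$
e(s_1)\,\varphi^i s_2^\nu,\qquad i\in\mathbb Z_+,\quad \nu\in\mathbb Q,
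$$

where $e$ is a real Puiseux series converging on $(0,r_0)$.

We first show that a semidefinite representation yields sums of squares from one finite-dimensional subspace of this ring.

**Lemma 2.1. (Limits of SDR families)** *Let $\mathcal K$ be an SDR set of polynomials of bounded degree, each nonnegative on a semialgebraic set $S$. Let $O\subset\mathbb R^2$ be an open disc and let $\Psi:O\times(0,r)^3\to S$ be semialgebraic. Then there are $t^0\in O$, an integer $k\ge3$ and $r_0>0$ with the following property. Fix $\bar e\in\mathbb R^2$ and $\rho\in\mathbb R$, and put*

$$
\Gamma_\delta(\omega)=\Psi\big(t^0+\delta\varphi\bar e,\ s_1,\ \delta^2s_2,\ \delta^k(1+\rho\delta^k\varphi)\big). \tag{3}
$$

*Then there is a finite-dimensional subspace $E\subset\mathcal R(r_0)$ such that, whenever $(F_\delta)$ is a semialgebraic family of positive multiples of members of $\mathcal K$ and $F_\delta\circ\Gamma_\delta$ has a finite pointwise limit $f$ on $\Omega$ as $\delta\downarrow0$, the function $f$ is a sum of squares of elements of $E$.*

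**Proof.** *Step 1: Factorization.* This step is standard (Gouveia et al., 2013; Scheiderer, 2018; Fawzi, 2021). Write $\mathcal K=\{F_p:L(p)\succeq0\}$, where $F_p$ and $L(p)$ are affine in $p$. After restricting $p$ to the affine hull of the feasible set and removing the common kernel, we may assume strict feasibility.

For each $\zeta\in S$, SDP duality gives $X(\zeta)\succeq0$ and $x(\zeta)\ge0$ such that $F_p(\zeta)=\langle L(p),X(\zeta)\rangle+x(\zeta)$ for all $p$. Choose them semialgebraically, and let $U:S\to\mathbb R^N$ list the entries of $X^{1/2}$ and $x^{1/2}$. Since $\langle L,X\rangle=\|L^{1/2}X^{1/2}\|_F^2$ for $L\succeq0$, every positive multiple of a member of $\mathcal K$ equals $\|HU\|^2$ on $S$ for some $H\in\mathbb R^{N\times N}$.

*Step 2: Expansion.* By (F2), there is a nonzero polynomial $\Delta(t,Y)$ outside whose zero set each component of $U\circ\Psi$ is continuous and satisfies a square-free polynomial equation. We take $\Delta$ divisible by the leading coefficients and discriminants of these equations. Choose an integer $M>\deg\Delta$ and substitute

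$$
Y_1=X_1,\qquad Y_2=Y_1^MX_2,\qquad Y_3=Y_2^MX_3.
$$

Order the monomials in $Y$ lexicographically by their exponents in $Y_3,Y_2,Y_1$. After the substitution, the least monomial occurring in $\Delta$ divides all the others. Choose $t^0\in O$ at which its coefficient is nonzero. Near $(t^0,0)$, the polynomial $\Delta$, and hence each of its divisors, is a monomial in $X$ times a unit.

Multiply a component of $U\circ\Psi$ by the leading coefficient of its equation. The product is a root of a monic polynomial to which (F3) applies. For small $r_0$, the roots are distinct on the connected set where $\|t-t^0\|<r_0$ and $0<X_i<r_0$. By continuity, the product agrees there with a single root. So each component is a convergent power series in $t-t^0$ and the $X_i^{1/d}$, divided by a monomial in $X$. Taking real parts, we may assume that the coefficients are real.

Take $k>2M$. Along (3) we have

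$$
X_1=s_1,\qquad X_2=\delta^2s_2s_1^{-M},\qquad X_3=\delta^{k-2M}s_2^{-M}(1+\rho\delta^k\varphi).
$$

Hence each $U_i\circ\Gamma_\delta$ is a Puiseux series in $\delta$ with coefficients in $\mathcal R(r_0)$. For each fixed $\omega$, it converges when $\delta$ is small.

*Step 3: The space $E$.* Let $E$ consist of all finite pointwise limits on $\Omega$ of sums $\sum_iH_i(\delta)\,U_i\circ\Gamma_\delta$, where the $H_i$ are convergent Puiseux series. Such a limit is the coefficient of $\delta^0$, so $E$ is a subspace of $\mathcal R(r_0)$.

Any $N+1$ of these sums satisfy a linear relation over the field of convergent Puiseux series. Scale the relation so that its coefficients have finite limits, not all zero. Passing to the limit shows that $\dim E\le N$.

Finally, (F2) gives $F_\delta=\|H(\delta)U\|^2$, where the entries of $H(\delta)$ are convergent Puiseux series. At each $\omega$, every component of $H(\delta)U\circ\Gamma_\delta$ is a bounded Puiseux series and therefore has a limit. These limits lie in $E$, and their squares sum to $f$. $\square$

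Let $\mathcal M$ be the set of polynomials that are nonnegative on $\mathbb R\times\mathbb R_+^2$ and have the form

$$
f=s_1^2+4s_1\varphi+16\varphi^3+\alpha_1s_1+\alpha_2(s_2+\varphi^2-\alpha_3)^2+\psi(\varphi), \tag{4}
$$

where $\alpha_1,\alpha_3\in\mathbb R$, $\alpha_2>0$ and $\deg\psi\le2$. These will arise as limits of our robust constraint.

**Example 2.1. (A two-scale family in $\mathcal M$)** For $\lambda>0$, put $\pi=\varphi^2-\lambda^2$ and

$$
g_1=(\varphi+1)^2-\pi=2\varphi+1+\lambda^2,\qquad g_2=2(\varphi-2\lambda)^2-\pi=(\varphi-4\lambda)^2-7\lambda^2.
$$

Define

$$
f_\lambda=\pi^2+s_1^2+2s_1g_1+s_2^2+2s_2g_2.
$$

Let $s_1,s_2\ge0$. If $\varphi\ge0$, then $g_1>0$, so $f_\lambda\ge(\pi-s_2)^2+4s_2(\varphi-2\lambda)^2$. If $\varphi\le0$, then $g_2>0$, so $f_\lambda\ge(\pi-s_1)^2+2s_1(\varphi+1)^2$. Thus $f_\lambda\ge0$. Note also that

$$
f_\lambda(2\lambda,0,3\lambda^2)=0. \tag{5}
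$$

The polynomial $\pi^2-g_2^2$ is a cubic with leading term $16\lambda\varphi^3$. It follows that $\lambda^2f_\lambda\circ D_\lambda^{-1}\in\mathcal M$, where

$$
D_\lambda(\varphi,s_1,s_2)=\big(\lambda(\varphi-4\lambda),\ \lambda s_1,\ \lambda^2s_2\big).
$$

**Lemma 2.2. (No uniform sums of squares)** *Let $r_0>0$ and let $E\subset\mathcal R(r_0)$ be a finite-dimensional subspace. Then some member of $\mathcal M$ is not a sum of squares of elements of $E$.*

**Proof.** Suppose otherwise. Then, for each $\lambda>0$, we have $f_\lambda=\|h\|^2$ for $\varphi\in\mathbb R$, $0<s_1<r_0/\lambda$ and $s_2>0$, where the components of $h$ lie in $E\circ D_\lambda$.

For fixed $s=(s_1,s_2)$, the function $f_\lambda$ is a monic quartic in $\varphi$ with no cubic term. Hence

$$
h=h_2(s)\pi+h_1(s)\varphi+h_0(s),\qquad \|h_2\|=1,\qquad h_2^Th_1=0.
$$

Put $m_\lambda=-h_2^Th_0$. The Cauchy–Schwarz inequality gives

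$$
(\pi(\varphi)-m_\lambda(s))^2\le f_\lambda(\varphi,s). \tag{6}
$$

The pairwise products of the $\varphi$-coefficients of elements of $E$ span a finite-dimensional space. Also, every finite-dimensional space of Puiseux series has a basis with distinct leading exponents. So there are finite sets $I_1,I_2\subset\mathbb Q$ and series $e_\mu(t)=t^\mu(1+o(1))$, $\mu\in I_1$, all independent of $\lambda$, such that

$$
m_\lambda(s)=\sum_{\mu\in I_1,\ \nu\in I_2}c_{\mu\nu}(\lambda)\,\lambda^{-\mu}e_\mu(\lambda s_1)\,s_2^\nu. \tag{7}
$$

*Step 1: Fixed $\lambda$.* At $\varphi=0$ and $\varphi=\sqrt2\lambda$ we have $\pi=-\lambda^2$ and $\pi=\lambda^2$, respectively. At both points, $f_\lambda\le(\lambda^2+C_\lambda(s_1+s_2))^2$ for some constant $C_\lambda$. Thus (6) gives

$$
|m_\lambda(s)|\le C_\lambda(s_1+s_2).
$$

Fixing any $s_1$ and letting $s_2$ tend to $0$ and to $\infty$, we see that only terms with $0\le\nu\le1$ occur in (7). Letting $s\to0$ along rays, we see that the least value of $\mu+\nu$ that occurs is at least one.

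Every term therefore has $\mu>0$, except possibly the term $(\mu,\nu)=(0,1)$. Consequently $m_\lambda(s)\to c_{01}(\lambda)s_2$ as $s_1\downarrow0$. By (5) and (6), this limit equals $\pi(2\lambda)=3\lambda^2$ when $s_2=3\lambda^2$. We conclude that

$$
c_{01}=1,\qquad c_{\mu\nu}=0\ \text{ unless }\ 0\le\nu\le1\ \text{ and }\ \mu+\nu\ge1. \tag{8}
$$

*Step 2: The limit $\lambda\downarrow0$.* The basis functions in (7) converge pointwise on $(0,\infty)^2$ to the linearly independent monomials $s_1^\mu s_2^\nu$. By (6), $m_\lambda(s)$ stays bounded at each point. Evaluating at finitely many points that determine the coefficients of these monomials shows that the $c_{\mu\nu}(\lambda)$ stay bounded.

Along a subsequence we obtain $m=\sum c_{\mu\nu}s_1^\mu s_2^\nu$, satisfying (8) and

$$
(\varphi^2-m(s))^2\le(\varphi^2+s_2)^2+s_1^2+2s_1(1+2\varphi). \tag{9}
$$

Put $\varphi=0$ in (9) and let $s\to\infty$ along rays. This excludes all terms with $\mu+\nu>1$. So $m$ is homogeneous of degree one, and $m\le\sqrt{s_1^2+s_2^2}$.

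Next put $\varphi=-1$ and let $s\to0$ along rays. The first-order terms give $m\ge s_1-s_2$. Therefore

$$
-t\le m(1,t)-1\le t^2/2\qquad\text{for all }t>0.
$$

Now $m(1,t)$ is a finite combination of powers $t^\nu$ with $0\le\nu\le1$, and the coefficient of $t$ is $c_{01}=1$. Since $m(1,t)-1=O(t)$ as $t\downarrow0$, we must have $m(1,t)=1+t$. This violates the upper bound for $t<2$. $\square$

We now normalize (1) by taking $u=0$, $\gamma_1=1$ and $\gamma_2=\varepsilon$. Translation and scaling preserve $\mathcal Q$, so nothing is lost. Put

$$
b=\tfrac1{\sqrt3}(1,1,1,0,\dots,0)^T,\qquad \mathcal Y=\{y\in\mathcal Q:\ y(\hat z)\ge b^Tz\ \text{ for all }(z,\hat z)\in\mathcal Z\}.
$$

**Theorem 2.1. (No semidefinite S-lemma for inexact data)** *Let $q\ge5$, $0<\varepsilon<2$ and $\varepsilon\ne1$. Then $\mathcal Y$ is not SDR.*

**Proof.** Suppose that $\mathcal Y$ is SDR. We apply Lemma 2.1 with $S=\mathcal Z$ and $\mathcal K=\{y(\hat z)-b^Tz:y\in\mathcal Y\}$. We shall obtain every $f\in\mathcal M$ as a limit along one and the same family (3), which contradicts Lemma 2.2.

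*Step 1: The worst-case data.* Write $\eta=1-\|\hat z\|^2$. For $0<\tau<1$, define

$$
\sigma(\tau,\eta)=\sqrt{(1-\tau)^2+\varepsilon^2\tau+\tau(1-\tau)\eta}.
$$

Subscripts on $\sigma$ denote partial derivatives. The identity

$$
\|z-\tau\hat z\|^2=(1-\tau)\|z\|^2+\tau\|z-\hat z\|^2-\tau(1-\tau)\|\hat z\|^2 \tag{10}
$$

gives $\|z-\tau\hat z\|\le\sigma(\tau,\eta)$ on $\mathcal Z$. Hence

$$
b^Tz\le\tau\,b^T\hat z+\sigma(\tau,\eta)\qquad\text{on }\mathcal Z. \tag{11}
$$

Suppose that $\|\hat z\|\le1$ and $b^T\hat z=-\sigma_\tau(\tau,\eta)$, and let $z=\tau\hat z+\sigma b$. Then

$$
\|z\|^2=\tau^2(1-\eta)-\tau(\sigma^2)_\tau+\sigma^2=1,
$$

and (10) gives $\|z-\hat z\|=\varepsilon$. So $(z,\hat z)\in\mathcal Z$, and equality holds in (11).

*Step 2: A special value of $\tau$.* The function

$$
\big(2\sigma_\eta(\tau,0)\big)^{-2}=\tau^{-2}+\varepsilon^2\tau^{-1}(1-\tau)^{-2}
$$

has a positive second derivative on $(0,1)$ and tends to infinity at both ends. Let $\tau_*$ be its minimizer. At $(\tau_*,0)$ we have $\sigma_{\eta\tau}=0$ and $\sigma_{\eta\tau\tau}\ne0$. Moreover, $\sigma_{\eta\eta}=-\tau^2(1-\tau)^2/(4\sigma^3)$ is always negative.

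With $\bar\tau=1-\varepsilon^2/2\in(-1,1)$, we have $\sigma(\tau,0)^2=(\tau-\bar\tau)^2+1-\bar\tau^2$. Thus, at $\eta=0$,

$$
|\sigma_\tau|<1,\qquad \sigma_{\tau\tau\tau}=-3(1-\bar\tau^2)(\tau-\bar\tau)/\sigma^5.
$$

If $\tau_*=\bar\tau$, then $\sigma_\tau(\tau_*,0)=0$. The equation $\sigma_{\eta\tau}=0$ then forces $\tau_*=1/2$, that is, $\varepsilon=1$, which is excluded. So $\sigma_{\tau\tau\tau}(\tau_*,0)\ne0$.

We can therefore choose $\Lambda>0$ and $\kappa,\kappa'\ne0$ such that, at $(\tau_*,0)$,

$$
-\Lambda\sigma_{\eta\eta}=2,\qquad -\Lambda\kappa^3\sigma_{\tau\tau\tau}=96,\qquad -\Lambda\kappa\kappa'\sigma_{\eta\tau\tau}=4. \tag{12}
$$

*Step 3: The map $\Psi$.* For $t\in\mathbb R^2$, put

$$
\Xi(t,\tau,\eta)=\big(t_1,\ t_2,\ -\sqrt3\,\sigma_\tau(\tau,\eta)-t_1-t_2\big).
$$

When the three entries of $\Xi(t,\tau_*,0)$ are equal, its norm is $|\sigma_\tau(\tau_*,0)|<1$. So there is an open disc $O$ on whose closure $\Xi=\Xi(t,\tau_*,0)$ satisfies $\|\Xi\|<1$ and $\Xi_2<\Xi_1<\Xi_3$.

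Define $\Psi(t,Y)=(z,\hat z)$ by

$$
\tau=\tau_*+\kappa'Y_3,\qquad \eta=Y_1Y_3^3,\qquad \xi=\Xi(t,\tau,\eta),
$$

$$
\hat z=\big(\xi,\ \sqrt{1-\eta-\|\xi\|^2-Y_2},\ \sqrt{Y_2},\ 0,\dots,0\big),\qquad z=\tau\hat z+\sigma(\tau,\eta)b.
$$

By Step 1, for small $r$ this is a semialgebraic map from $O\times(0,r)^3$ to $\mathcal Z$, and it gives equality in (11).

Let $t^0,k,r_0$ be given by Lemma 2.1, and put $\xi^*=\Xi(t^0,\tau_*,0)$. The vector $(\xi_2^*-\xi_3^*,\ \xi_3^*-\xi_1^*,\ \xi_1^*-\xi_2^*)$ has signs $(-,+,+)$ and is orthogonal to $\xi^*$ and to $(1,1,1)$. Let $e$ be its unit multiple with $\kappa e_2>0$ and $\kappa e_3>0$. In (3), take $\bar e=(e_1,e_2)$ and $\rho=\kappa/\kappa'$. None of these choices depends on $f$.

*Step 4: The decision rules.* Fix $f\in\mathcal M$, written as in (4). For small $\delta>0$, put

$$
\tau_0=\tau_*+\kappa'\delta^k,\qquad \xi^0=\Xi(t^0,\tau_0,0),\qquad a_0=\sqrt{1-\|\xi^0\|^2},
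$$

$$
v=\delta e-\sqrt3\,\kappa\delta^{2k}\sigma_{\tau\tau}(\tau_*,0)\,(0,0,1).
$$

Write a general point as $\hat z=(\xi,a,\dots)$, with $\xi\in\mathbb R^3$ and $a\in\mathbb R$. Define the following functions of $\hat z$:

$$
\hat\varphi=\frac{\xi_1-\xi_1^0}{v_1},\qquad w=\xi-\xi^0-\hat\varphi v,\qquad \hat\tau=\tau_0+\kappa\delta^{2k}\hat\varphi,\qquad \hat s=\delta^{-3k}\eta,
$$

$$
\hat n=2a_0\delta^{-2}(a_0-a),\qquad \Pi=\frac{\kappa\delta^{2k}}{2\sqrt3}\Big(\frac{w_2^2}{v_2}+\frac{w_3^2}{v_3}\Big).
$$

Since $w_1=0$, we have $\Pi\ge c_0\delta^{2k-1}\|w\|^2$ for some constant $c_0>0$. Let

$$
T(\tau,\eta)=\sigma+\sigma_\tau\cdot(\tau-\tau_0)+\tfrac12\sigma_{\tau\tau}\cdot(\tau-\tau_0)^2+\sigma_\eta\cdot\eta,
$$

where the coefficients are evaluated at $(\tau_0,0)$. Set

$$
G_\delta=\Lambda\delta^{-6k}\big[\hat\tau\,b^T\hat z+\Pi+T(\hat\tau,\eta)-b^Tz\big]+\alpha_1\hat s+\alpha_2(\hat n-\alpha_3)^2+\psi(\hat\varphi).
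$$

The only non-separable terms are the multiples of $\xi_1\xi_2$ and $\xi_1\xi_3$ in $\hat\tau\,b^T\hat z$ and in $\Pi$, and they cancel. Hence $G_\delta=\Lambda\delta^{-6k}(y_\delta(\hat z)-b^Tz)$ for some $y_\delta\in\mathcal Q$.

We need two estimates, both uniform on $\|\hat z\|\le1$. On this ball, $\hat\varphi=O(\delta^{-1})$, so $\hat\tau-\tau_0=O(\delta^{2k-1})=o(\delta^k)$. For some $\eta'\in[0,\eta]$, Taylor's theorem gives

$$
(\sigma-T)(\hat\tau,\eta)=(\sigma-T)(\hat\tau,0)+\eta\big[\sigma_\eta(\hat\tau,0)-\sigma_\eta(\tau_0,0)\big]+\tfrac12\sigma_{\eta\eta}(\hat\tau,\eta')\eta^2.
$$

For $\tau$ between $\tau_0$ and $\hat\tau$, we have $\sigma_{\eta\tau}(\tau,0)=\kappa'\delta^k(\sigma_{\eta\tau\tau}(\tau_*,0)+o(1))$. By (12), it follows that

$$
R:=\Lambda\delta^{-6k}(T-\sigma)(\hat\tau,\eta)=J\hat s^2+(4+o(1))\,\hat s\hat\varphi+(16+o(1))\,\hat\varphi^3. \tag{13}
$$

Here $J=-\frac12\Lambda\sigma_{\eta\eta}(\hat\tau,\eta')$ is bounded below by a positive constant, and $J\to1$ uniformly when $\hat s$ is bounded.

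For the second estimate, note that $v^T\xi^0=O(\delta^{k+1})$ and $\|v\|^2=\delta^2+O(\delta^{2k+1})$. Hence

$$
\|\xi\|^2-\|\xi^0\|^2=\delta^2\hat\varphi^2+O(\delta^k+\|w\|). \tag{14}
$$

We use these estimates in the decomposition

$$
\begin{aligned}
G_\delta={}&\Lambda\delta^{-6k}\big[\hat\tau\,b^T\hat z+\sigma(\hat\tau,\eta)-b^Tz\big]+\Lambda\delta^{-6k}\Pi\\
&+R+\alpha_1\hat s+\alpha_2(\hat n-\alpha_3)^2+\psi(\hat\varphi).
\end{aligned}\tag{15}
$$

*Step 5: Feasibility on all of $\mathcal Z$.* The bracket in (15) is nonnegative by (11). Suppose first that $\|w\|\ge\delta^3$. Then $\delta^{-6k}\Pi\ge c_0\delta^{5-4k}\ge c_0\delta^{-7}$. By (13), $R+\alpha_1\hat s+\psi(\hat\varphi)\ge-O(\delta^{-3})$. So $G_\delta>0$ for small $\delta$.

Suppose now that $\|w\|<\delta^3$. Since $a^2\le1-\|\xi\|^2$, (14) gives a constant $C$ such that

$$
\hat n\ge\delta^{-2}(a_0^2-a^2)\ge\delta^{-2}(\|\xi\|^2-\|\xi^0\|^2)\ge\hat\varphi^2-C\delta.
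$$

Therefore

$$
G_\delta\ge R+\alpha_1\hat s+\alpha_2\max\{\hat\varphi^2-\alpha_3-C\delta,\,0\}^2+\psi(\hat\varphi).
$$

By (13), the terms in $\hat s^2$ and $\hat\varphi^4$ make the right-hand side positive outside a bounded set of pairs $(\hat\varphi,\hat s)$ that does not depend on $\delta$. On that bounded set, the right-hand side equals $\min_{s_2\ge0}f(\hat\varphi,\hat s,s_2)+o(1)$. This minimum is nonnegative because $\hat s\ge0$.

Thus $\mu_\delta:=\max\{0,-\min_{\mathcal Z}G_\delta\}$ tends to zero. The functions $F_\delta=G_\delta+\mu_\delta$ form a semialgebraic family of positive multiples of members of $\mathcal K$.

*Step 6: The limit.* Fix $\omega\in\Omega$ and evaluate at $\Gamma_\delta(\omega)$. There $\hat\varphi=\varphi$ and $\hat s\to s_1$. Also, $\hat\tau$ equals the value of $\tau$ used in $\Psi$, so the bracket in (15) vanishes.

We have $w_2=0$. Since $e_1+e_2+e_3=0$,

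$$
w_3=-\sqrt3\big[\sigma_\tau(\hat\tau,\eta)-\sigma_\tau(\tau_0,0)-\kappa\delta^{2k}\varphi\,\sigma_{\tau\tau}(\tau_*,0)\big]=O(\delta^{3k}).
$$

Hence $\delta^{-6k}\Pi=O(\delta^{2k-1})\to0$. By (14),

$$
a_0^2-a^2=\|\xi\|^2-\|\xi^0\|^2+\eta+\delta^2s_2=\delta^2(\varphi^2+s_2)+O(\delta^3).
$$

As $a$ and $a_0$ have the same positive limit, $\hat n\to\varphi^2+s_2$. Now (13) and (15) give $F_\delta(\Gamma_\delta(\omega))\to f(\omega)$.

By Lemma 2.1, every $f\in\mathcal M$ is a sum of squares from one finite-dimensional subspace of $\mathcal R(r_0)$. This contradicts Lemma 2.2. $\square$

**Remark 2.1.** The system defining $\mathcal Y$ has three homogeneous convex constraints and one non-homogeneous function. Its matrices are block diagonal, with a $2\times2$ block for each pair $(z_j,\hat z_j)$. The generalized S-lemma of Jeyakumar et al. (2021, Theorem 2.1) gives a second-order cone description when the blocks are $1\times1$. Theorem 2.1 shows that it has no extension to $2\times2$ blocks, even if arbitrary linear matrix inequalities and auxiliary variables are allowed.

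Second-order cone representations already fail in dimension three.

**Proposition 2.1.** *Let $q\ge3$ and $0<\varepsilon<1$. Then $\mathcal Y$ is not SOCR.*

**Proof.** With $\bar\tau=1-\varepsilon^2/2$, put

$$
\bar y(\hat z)=\bar\tau\,b^T\hat z+\sigma(\bar\tau,0)+\sigma_\eta(\bar\tau,0)\eta+\sum_{j>3}\hat z_j^2.
$$

By (11) and the strict concavity of $\sigma$ in $\eta$, we have $\bar y\in\mathcal Y$. Equality $\bar y(\hat z)=b^Tz$ on $\mathcal Z$ requires $\eta=0$, $\hat z_j=0$ for $j>3$, $z=\bar\tau\hat z+\sigma b$ and $\|z\|=1$. Since $\sigma(\bar\tau,0)^2=1-\bar\tau^2$, it also requires $b^T\hat z=0$.

Thus $\hat z$ lies on the unit circle in the plane $\mathbb R^3\cap b^\perp$. Every point of this circle occurs, by Step 1 above and $\sigma_\tau(\bar\tau,0)=0$.

Every member of $\mathcal Y-\bar y$ is therefore nonnegative on the circle. Conversely, if $g\in\mathcal Q$ is positive on the circle, then $\bar y+tg\in\mathcal Y$ for small $t>0$, by compactness. So the closed conic hull of $\mathcal Y-\bar y$ consists of all $g\in\mathcal Q$ that are nonnegative on the circle.

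The squares $\hat z_1^2,\hat z_2^2,\hat z_3^2$ span all quadratic forms on the plane. Restriction to the circle therefore maps this cone onto the nonnegative trigonometric polynomials of degree at most two. These form a linear copy of the cone of nonnegative univariate quartics, which is not SOCR (Ahmadi et al., 2017; Fawzi, 2019; see Averkov, 2019, Theorem 9). The claim follows from (F1). $\square$

## 3. Exact conic reformulations for AROs with inexact data

Theorem 2.1 excludes reformulations that retain the coefficients of the rules as variables. We now exclude those that only reproduce optimal values.

Fix the data $(A,B,d)$ and the set (1). Let $\mathcal X$ be the convex set of first-stage decisions that are feasible for $(IP)$ with some rules (2). We say that $(IP)$ has an *exact SDP reformulation* if there is an SDR set $\mathcal C$ such that

$$
\inf_{x\in\mathcal C}c^Tx=\inf_{x\in\mathcal X}c^Tx\qquad\text{for all }c.
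$$

Exact SOCP reformulations are defined in the same way. The set $\mathcal C$ may depend on the constraint data in any manner. The reformulations of Woolnough et al. (2021) and Jeyakumar et al. (2021) are of this kind for their respective uncertainty sets.

**Theorem 3.1.** *Consider $(IP)$ with the uncertainty set (1) and the rules (2).*

(a) *If $\gamma_2=0$ or $\gamma_2\ge\gamma_1$, then every instance has an exact SOCP reformulation.*

(b) *If $0<\gamma_2<\gamma_1$ and $q\ge3$, then there is an instance with $8q+5$ constraints that has no exact SOCP reformulation. If $q\ge5$, this instance has no exact SDP reformulation.*

**Proof.** (a) The case $\gamma_2=0$ is Theorem 2.7 of Woolnough et al. (2021). If $\gamma_2\ge\gamma_1$, then $(z,u)\in\mathcal Z$ whenever $\|z-u\|\le\gamma_1$. Any feasible rule can thus be replaced by the constant $y(u)$. So $\mathcal X$ is a projection of the feasible set of a static robust linear program over a ball, which is SOCR.

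(b) Normalize as in Section 2, so that $0<\varepsilon<1$. The shell $1-\varepsilon<\|p\|<\sqrt{1-\varepsilon^2}$ is open and nonempty. It therefore contains points $p_1,\dots,p_{2q+1}$ such that the values $y(p_i)$ determine $y\in\mathcal Q$.

By continuity, there are unit vectors $e_i$ with $\|p_i+\varepsilon e_i\|=1$. Put $z_i^\pm=p_i\pm\varepsilon e_i$. Since $\|z_i^-\|^2=2\|p_i\|^2+2\varepsilon^2-1<1$, both pairs $(z_i^\pm,p_i)$ belong to $\mathcal Z$.

For $i=1,\dots,2q+1$ and $j\in\{-1,1\}$, introduce first-stage variables $t_{ij},M_{ij},M'_{ij}$ and an adjustable variable $y_{ij}$. With one further adjustable variable $y$, impose on $\mathcal Z$ the constraints

$$
y(\hat z)\ge b^Tz, \tag{16}
$$

$$
y_{ij}(\hat z)+M_{ij}\,e_i^T(z-z_i^-)\ge0, \tag{17}
$$

$$
t_{ij}-j\,y(\hat z)-y_{ij}(\hat z)+M'_{ij}\,(1-z^Tz_i^+)\ge0. \tag{18}
$$

These are $8q+5$ constraints of the form allowed in $(IP)$. We claim that the closure of the projection of $\mathcal X$ onto the variables $t_{ij}$ is

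$$
\mathcal T=\{t:\ \text{there is }y\in\mathcal Y\text{ with }j\,y(p_i)\le t_{ij}\text{ for all }i,j\}.
$$

The set $\mathcal T$ is closed, because $\mathcal Y$ is closed and bounds on $t$ give bounds on $y$. Evaluating (17) at $(z_i^-,p_i)$ and (18) at $(z_i^+,p_i)$ shows that the projection lies in $\mathcal T$.

Conversely, let $y\in\mathcal Y$ and suppose that $j\,y(p_i)<t_{ij}$ for all $i,j$. Take $M_{ij}>0$ and $y_{ij}(\hat z)=-M_{ij}e_i^T(\hat z-p_i)$. Then (17) reads $M_{ij}(e_i^T(z-\hat z)+\varepsilon)\ge0$, which holds on $\mathcal Z$.

On the part of $\mathcal Z$ where $z=z_i^+$, the error bound gives

$$
\|\hat z-p_i\|^2\le2\varepsilon\,e_i^T(\hat z-p_i).
$$

By compactness, the left-hand side of (18) is positive on this part when $M_{ij}$ is large. Since $1-z^Tz_i^+>0$ on the rest of $\mathcal Z$, it is then positive on all of $\mathcal Z$ when $M'_{ij}$ is large. This proves the claim.

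If an exact reformulation $\mathcal C$ exists, then $\mathcal C$ and $\mathcal X$ have the same closure, by separation. By (F1), $\mathcal T$ is then SDR or SOCR, respectively. Its section $\{t:t_{i,-1}=-t_{i,1}\text{ for all }i\}$ is a linear copy of $\mathcal Y$. This contradicts Theorem 2.1 or Proposition 2.1. $\square$

**Remark 3.1.** Theorem 3.1 needs no complexity assumption, and it does not assert computational hardness. Checking a robust constraint over (1) is a quadratic problem with a fixed number of ellipsoidal constraints. Such problems can be solved to a prescribed accuracy in polynomial time (Bienstock, 2016).

## 4. Adjustable robust lot-sizing problems with inexact data

Consider $n\ge2$ stores and $q$ markets, with each market assigned to one store. Let $z$ be the vector of market demands, and let $D_i(z)$ be the total demand of the markets assigned to store $i$. The stock levels $x_i$ are chosen first, and the shipments $y_{ij}$, $i\ne j$, depend on the estimate $\hat z$. The constraints are

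$$
x_i+\sum_{j\ne i}y_{ji}(\hat z)-\sum_{j\ne i}y_{ij}(\hat z)\ge D_i(z),\qquad x_i\ge0,\qquad y_{ij}(\hat z)\ge0\qquad\text{on }\mathcal Z. \tag{19}
$$

With one market per store, this is the network used by Jeyakumar et al. (2021), whose experiments take $\gamma_2=\gamma_1/2$.

**Corollary 4.1.** *Let $q\ge5$ and $0<\gamma_2<\gamma_1$. The set of stock levels and rule coefficients satisfying (19) is not SDR in either of the following cases:*

(a) *the rules are separable quadratics and store 1 serves exactly three markets;*

(b) *the rules are general quadratics and each store serves one market.*

**Proof.** Map a feasible point to $g=x_1+\sum_jy_{j1}-\sum_jy_{1j}$. This map is linear, and its image is the set of all rules $g$ with $g(\hat z)\ge D_1(z)$ on $\mathcal Z$. Indeed, given such a rule, take all $x_i$ large, put $y_{12}=x_1-g$, and set the other shipments to zero.

In case (a), the image is an affine copy of $\mathcal Y$. In case (b), normalize and rotate the coordinates so that $D_1(z)$ becomes $b^Tz$. The rotation preserves $\mathcal Z$ and the space of quadratics, and the image then meets $\mathcal Q$ in $\mathcal Y$. Both claims follow from (F1) and Theorem 2.1. $\square$

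## 5. Conclusion and outlook

The exact SOCP reformulation for separable QDRs with inexact data relies on leaving the true data free to lie outside the estimation range. Once the true data are confined to that range, and $0<\gamma_2<\gamma_1$, there are instances with no exact SOCP reformulation for $q\ge3$ and no exact SDP reformulation for $q\ge5$.

Our results do not decide whether SDP reformulations always exist for $q=2,3,4$. They also do not cover separable rules in lot-sizing with one market per store, where each constraint involves a single coordinate of the true data. A further question is how large an SDP must be in order to approximate $\mathcal Y$ to a given accuracy.
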